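\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\xr}{\bm{x}_{\mathrm{ref}}}
\newcommand{\son}{\sigma_{\mathrm{on}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE \bf A Short Proof of a Tracking Error Bound for Online Learning Control based on Trees of Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lederer, Zhang, Tesfazgi and Hirche gave an explicit ultimate bound on the tracking error of a feedback linearizing controller that learns from a data stream with a tree of Gaussian processes. Their proof relies on a prediction error bound that is uniform over the state space. We prove the tracking bound, with the same constants and the same Lipschitz and gain conditions, without any uniform error bound. One Gaussian integral shows that the excess of the model error over its confidence bound is square integrable in time, and one differential inequality shows that the effect of such an excess dies out. The bound holds almost surely. We work in the regression model in which the training inputs and the tree are independent of the unknown function and the noise, a hypothesis that the original leaves implicit. For the squared exponential kernel, a bounded state space and globally Lipschitz models, we also give a proof without this hypothesis.
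\end{abstract}

\section{INTRODUCTION}

A controller that learns its model during operation needs a guarantee on how far the state can stray from the reference. Gaussian process (GP) regression \cite{RW} is a natural basis for such guarantees, since each prediction comes with a standard deviation. For locally growing random trees of GPs (LoG-GPs) \cite{LoG}, Lederer, Zhang, Tesfazgi and Hirche \cite[Theorem~3]{source} obtained an ultimate bound on the tracking error that can be evaluated along the reference alone. This theorem is our subject.

Its proof combines a Lyapunov sublevel set argument with a uniform prediction error bound \cite[Lemma~1]{source}. That bound is quoted from \cite{LoG} and is inherited from the bound for exact GPs in \cite{uniform}, which builds on \cite{Srinivas}. It requires a grid on the state space, a union bound over grid points and local models, and continuity estimates for the mean and the standard deviation of each local model. It also concerns a single data set, whereas the controller uses infinitely many in succession. The closest later analyses, of time-varying tracking bounds \cite{episodic} and of computational delays \cite{delay}, start from a uniform error bound as well.

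We show that the theorem does not need one. The model error may exceed its confidence bound, provided that the excess is square integrable in time. Square integrability can be verified by taking expectations, and an expectation involves only one Gaussian variable at each time. The grid, the union bound, the continuity estimates for the local models and the sublevel sets all disappear, and all model updates are treated at once. Under the conditions of \cite{source}, with the regression model made explicit in Assumption~\ref{ass:design}, the bound follows with probability one.

The individual tools are known. Bounding the expected excess over a confidence bound is a device from the regret analysis of Russo and Van Roy \cite{RvR}. Exponentially weighted $L^2$ norms and the decay of the response to square integrable inputs are standard in control \cite{IS,Sontag}. The Lyapunov function and the Lipschitz expansion around the reference are those of \cite{source}. Our contribution is the observation that the confidence parameter of \cite{source} already grows fast enough for these tools to replace the uniform bound.

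Section~\ref{sec:prob} states the control problem and Section~\ref{sec:gp} defines the learned model. Section~\ref{sec:bound} contains the theorem and two supplements, on stopped learning and on inputs generated by feedback. Section~\ref{sec:conc} concludes. The complete proof of the theorem consists of Appendices~A--C.

\section{PROBLEM DESCRIPTION}\label{sec:prob}

Following \cite[Section~IV]{source}, consider the system\footnote{Notation: $\|\cdot\|$ is the Euclidean norm, $z_+=\max\{z,0\}$, $|\mathbb{L}|$ is the number of elements of $\mathbb{L}$, and $\lmin(\cdot)$, $\lmax(\cdot)$ are the extreme eigenvalues of a symmetric matrix.}
\begin{equation}\label{eq:sys}
\dot x_1=x_2,\quad\ldots,\quad \dot x_{d-1}=x_d,\quad \dot x_d=f(\bm{x})+g(\bm{x})u,
\end{equation}
whose state evolves in $\mathbb{X}\subseteq\mathbb{R}^d$. The function $g>0$ is known and $f$ is unknown. The reference $\xr=[x_{\mathrm{ref}}\ \dot x_{\mathrm{ref}}\ \cdots\ x_{\mathrm{ref}}^{(d-1)}]^T$ is bounded, continuously differentiable and lies in $\mathbb{X}$. Write $\bm{e}=\bm{x}-\xr$, and let $\tilde\mu_t$ be the model of $f$ in use at time $t$. The control law
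\begin{equation}\label{eq:ctrl}
u=\frac{x_{\mathrm{ref}}^{(d)}-\tilde\mu_t(\bm{x})-k_c[\lambda_1\ \cdots\ \lambda_{d-1}\ 1]\bm{e}}{g(\bm{x})}
\end{equation}
gives
\begin{equation}\label{eq:err}
\dot{\bm{e}}=\bm{A}\bm{e}+\bm{b}\big(f(\bm{x})-\tilde\mu_t(\bm{x})\big),
\end{equation}
where $\bm{b}=[0\ \cdots\ 0\ 1]^T$ and $\bm{A}$ is the companion matrix with last row $-k_c[\lambda_1\ \cdots\ \lambda_{d-1}\ 1]$. As in \cite{source}, $\bm{A}$ is taken to be Hurwitz. Fix a symmetric positive definite $\bm{Q}$, let $\bm{P}$ be the positive definite solution of $\bm{A}^T\bm{P}+\bm{P}\bm{A}=-\bm{Q}$, and let $\bm{p}_d=\bm{P}\bm{b}$ be its last column.

\begin{assumption}\label{ass:lip}
On $\mathbb{X}$, the function $f$ is $L_f$-Lipschitz and every model $\tilde\mu_t$ is $L_{\tilde\mu}$-Lipschitz, where $L_f,L_{\tilde\mu}>0$.
\end{assumption}

\begin{assumption}\label{ass:data}
The function $f$ is a sample of $\mathcal{GP}(0,k)$ with a Lipschitz kernel $k$. At each time $n\tau$, $n=1,2,\ldots$, the model receives an input $\bm{x}_n\in\mathbb{X}$ and a target $y_n=f(\bm{x}_n)+\epsilon_n$. The $\epsilon_n$ are i.i.d.\ $\mathcal{N}(0,\son^2)$ with $\son>0$, independent of $f$.
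\end{assumption}

The constants $L_f$ and $L_{\tilde\mu}$ may depend on the realization. Conclusions that require a condition on them refer to the realizations that satisfy it.

We call $\vartheta(\cdot)$ an \emph{ultimate bound} if for every $c>0$ there is a finite $T$ such that
\begin{equation}\label{eq:ub}
\|\bm{e}(0)\|\le c\quad\Rightarrow\quad\|\bm{e}(t)\|\le\vartheta(t)\quad\forall t\ge T.
\end{equation}
Both $\vartheta$ and $T$ may depend on the realization of $f$ and of the models. The problem is to establish \eqref{eq:ub} for the explicit $\vartheta$ of \cite{source}.

\section{ONLINE LEARNING BASED ON GAUSSIAN PROCESSES}\label{sec:gp}

\subsection{Gaussian Process Regression}

For a data set with target vector $\bm{y}$, let $K_{ij}=k(\bm{x}_i,\bm{x}_j)$, $k_i(\bm{x})=k(\bm{x},\bm{x}_i)$ and $\bm{h}=(\bm{K}+\son^2\bm{I})^{-1}\bm{k}(\bm{x})$. The GP mean and variance are
\begin{equation}\label{eq:gp}
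\mu(\bm{x})=\bm{h}^T\bm{y},\qquad \sigma^2(\bm{x})=k(\bm{x},\bm{x})-\bm{h}^T\bm{k}(\bm{x}).
\end{equation}
For fixed inputs, the residual $f(\bm{x})-\mu(\bm{x})$ is linear in $f$ and the noise. It is therefore centered Gaussian, with variance
\begin{equation}\label{eq:var}
k(\bm{x},\bm{x})-2\bm{h}^T\bm{k}(\bm{x})+\bm{h}^T(\bm{K}+\son^2\bm{I})\bm{h}=\sigma^2(\bm{x}).
\end{equation}

\subsection{Locally Growing Random Trees}

At time $t$, a LoG-GP has distributed the $\lfloor t/\tau\rfloor$ samples among a finite set $\mathbb{L}_t$ of leaves, with at most $\bar N$ samples in each. Leaf $l$ carries the mean $\mu_l$ and variance $\sigma_l^2>0$ of its own data, and a continuous weight $\omega_l\ge0$ on $\mathbb{R}^d$. The weights sum to one. We suppress the dependence of the leaf quantities on $t$. The model is the convex combination
\begin{equation}\label{eq:agg}
\tilde\mu_t=\sum_{l\in\mathbb{L}_t}a_l\mu_l,\qquad a_l=\frac{\omega_l\sigma_l^{-2}}{\sum_{j\in\mathbb{L}_t}\omega_j\sigma_j^{-2}}.
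\end{equation}
We call the inputs, their assignment to the leaves and the functions $\omega_l$ the \emph{design} at time $t$.

\begin{assumption}\label{ass:design}
For each $t$, the design is independent of $(f,\epsilon_1,\epsilon_2,\ldots)$.
\end{assumption}

This is the regression model in which the inputs of each leaf are treated as given. It is not listed in \cite{source}. However, the uniform bound used there starts from the law $\mathcal{N}(0,\sigma_l^2(\bm{x}))$ for the residual of a leaf, and this law need not hold when the design depends on $f$ or the noise. States measured in closed loop do have such a dependence. Section~\ref{sec:var} returns to this case.

The prediction error bound of \cite{source} has parameters $\delta\in(0,1)$ and $\rho>0$, and refers to a compact set $\Omega\subseteq\mathbb{X}$ containing the reference. If $D$ is the diameter of $\Omega$ in the maximum norm and $M=(\sqrt{d}D/(2\rho))^d$, it reads\footnote{In \cite{source}, the diameter is printed over $\mathbb{R}^d$ and $L_{\sigma_l}$ is multiplied by $\tau$. We read these as $\Omega$ and $\rho$. The second reading does not affect Theorem~\ref{th:main}.}
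\begin{align}
\eta_t(\bm{x})&=\sqrt{\beta_t}\sum_{l\in\mathbb{L}_t}a_l(\bm{x})\sigma_l(\bm{x})+\gamma_t(\bm{x}),\label{eq:eta}\\
\beta_t&=2\log\big(M|\mathbb{L}_t|/\delta\big),\notag\\
\gamma_t(\bm{x})&=\rho L_f+\rho\sum_{l\in\mathbb{L}_t}a_l(\bm{x})\big(L_{\mu_l}+\sqrt{\beta_t}L_{\sigma_l}\big).\notag
\end{align}
Here $L_{\mu_l}$ and $L_{\sigma_l}$ are Lipschitz constants of $\mu_l$ and $\sigma_l$, and the formula presupposes $\beta_t\ge0$.

For us \eqref{eq:eta} is only a definition. Of $\gamma_t$, the theorem uses only $\gamma_t\ge\rho L_f$. Of $\beta_t$, it uses only
\begin{equation}\label{eq:beta}
\beta_t\ge2\log(t/t_0)\quad\text{for }t\ge\tau,\qquad t_0=2\tau\bar N\delta/M,
\end{equation}
which holds because $\bar N|\mathbb{L}_t|\ge\lfloor t/\tau\rfloor\ge t/(2\tau)$.

\section{TRACKING ERROR BOUNDS}\label{sec:bound}

\subsection{Learning from the Data Stream}

The gain condition of \cite{source} is
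\begin{equation}\label{eq:gain}
q:=\lmin(\bm{Q})-2\|\bm{p}_d\|(L_f+L_{\tilde\mu})>0.
\end{equation}
When it holds, we set
\begin{equation*}
\chi=\sqrt{\frac{\lmax(\bm{P})}{\lmin(\bm{P})}},\quad C=\frac{2\|\bm{p}_d\|\chi}{q},\quad \alpha=\frac{q}{2\lmax(\bm{P})},
\end{equation*}
and measure a scalar signal $v$ by the weighted norm
\begin{equation*}
\|v\|_t^2=\int_0^t\alpha\,\mathrm{e}^{-\alpha(t-t')}v(t')^2\dd t'.
\end{equation*}
The model error and the averaged standard deviation along the reference are
\begin{align*}
w(t)&=f(\xr(t))-\tilde\mu_t(\xr(t)),\\
s(t)&=\sum_{l\in\mathbb{L}_t}a_l(\xr(t))\,\sigma_l(\xr(t)).
\end{align*}
Both are piecewise continuous. The first lemma is deterministic. It says that the closed loop forgets square integrable violations of a bound on $w$.

\begin{lemma}\label{lem:det}
Let Assumption~\ref{ass:lip} and \eqref{eq:gain} hold. Let $r(\cdot)\ge0$ be piecewise continuous and put $\xi=(|w|-r)_+$. Then
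\begin{equation}\label{eq:det}
\|\bm{e}(t)\|\le C\sup_{t'\le t}r(t')+C\|\xi\|_t+\chi\,\mathrm{e}^{-\alpha t/2}\|\bm{e}(0)\|.
\end{equation}
If $\int_0^\infty\xi^2\dd t<\infty$, then $\|\xi\|_t\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

The second lemma supplies such a bound. It takes the place of the uniform prediction error bound.

\begin{lemma}\label{lem:prob}
Under Assumptions~\ref{ass:lip}--\ref{ass:design}, almost surely
\begin{equation}\label{eq:L2}
\int_0^\infty\big(|w(t)|-\sqrt{\beta_t}\,s(t)\big)_+^2\dd t<\infty.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

Together they give \cite[Theorem~3]{source}.

\begin{theorem}\label{th:main}
Consider the system \eqref{eq:sys} with the control law \eqref{eq:ctrl} and the LoG-GP model \eqref{eq:agg}. Let Assumptions~\ref{ass:lip}--\ref{ass:design} and the gain condition \eqref{eq:gain} hold. Then, almost surely, the tracking error has the ultimate bound
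\begin{equation}\label{eq:theta}
\vartheta(t)=\frac{2\|\bm{p}_d\|\sqrt{\lmax(\bm{P})}\,\sup_{t'\le t}\eta_{t'}(\xr(t'))}{\big(\lmin(\bm{Q})\!-\!2\|\bm{p}_d\|(L_f\!+\!L_{\tilde\mu})\big)\sqrt{\lmin(\bm{P})}}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

The statement in \cite{source} names no probability, and its proof invokes an event of probability at least $1-\delta$. Theorem~\ref{th:main} covers both readings. Since $T$ is almost surely finite, it can also be replaced by a deterministic time at the cost of a failure probability $\delta$.

\begin{remark}
The Lyapunov argument in \cite{source} proceeds from the premise $|w(t)|\le\eta_t(\xr(t))$ for all $t$. On any realization with this property, however the data arose, Lemma~\ref{lem:det} applies with $\xi=0$ and yields $\|\bm{e}(t)\|\le\vartheta(t)+\chi\,\mathrm{e}^{-\alpha t/2}\|\bm{e}(0)\|$ for all $t\ge0$.
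\end{remark}

\subsection{Stopped Learning and Inputs Generated by Feedback}\label{sec:var}

The following two supplements are not needed for Theorem~\ref{th:main}.

Like \cite[Theorem~3]{source}, Theorem~\ref{th:main} concerns an unending data stream. In that setting $\beta_t$ diverges, which our proof uses, and a common Lipschitz constant for all models is a strong requirement. The transmission scheme of \cite{source} may instead stop the learning. Lemma~\ref{lem:det} covers this case too, but here we use the grid argument of \cite{Srinivas,uniform,LoG}. We give it in full and claim no simplification of that step.

\begin{proposition}\label{prop:stop}
In the setting of Theorem~\ref{th:main}, let the model be frozen after a fixed number $N$ of samples. Suppose that $\Omega$ is covered by at most $M$ balls of radius $\rho$ with centers in $\mathbb{X}$. Then \eqref{eq:theta} is an ultimate bound with probability at least $1-\delta$.
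\end{proposition}
\begin{proof}
See Appendix~D.
\end{proof}

The covering hypothesis expresses the intended role of $M$, whose formula counts the cells of a cubic grid with the rounding omitted.

For the squared exponential kernel $k(\bm{x},\bm{x}')=\sigma_f^2\exp(-\sum_i(x_i-x_i')^2/(2l_i^2))$, which is the kernel adopted in \cite{source}, Assumption~\ref{ass:design} can be dropped. In particular, the inputs may be the closed-loop states $\bm{x}_n=\bm{x}(n\tau)$.

\begin{proposition}\label{prop:loop}
Let Assumptions~\ref{ass:lip} and~\ref{ass:data} and condition \eqref{eq:gain} hold. Suppose that $k$ is squared exponential, $\mathbb{X}$ is bounded, and every $\tilde\mu_t$ is $L_{\tilde\mu}$-Lipschitz on all of $\mathbb{R}^d$. Then \eqref{eq:theta} is almost surely an ultimate bound, however the design depends on $f$ and the noise.
\end{proposition}
\begin{proof}
See Appendix~E.
\end{proof}

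We make no probabilistic claim for a general kernel combined with a dependent design. The argument in \cite{source} does not address this dependence either.

\section{CONCLUSION}\label{sec:conc}

When the design is independent of the unknown function and the noise, the tracking error bound of \cite{source} follows almost surely from one differential inequality and one Gaussian integral. The closed loop averages the model error over time, so the distribution of this error at single points of the reference is all that the proof requires.

\appendix

\subsection{Proof of Lemma~\ref{lem:det}}
\begin{proof}
Let $V=\bm{e}^T\bm{P}\bm{e}$. Assumption~\ref{ass:lip} gives $|f(\bm{x})-\tilde\mu_t(\bm{x})|\le(L_f+L_{\tilde\mu})\|\bm{e}\|+|w|$. Between model updates, \eqref{eq:err} and Young's inequality therefore yield
\begin{align*}
\dot V&\le-q\|\bm{e}\|^2+2\|\bm{p}_d\|\,|w|\,\|\bm{e}\|\\
&\le-\frac q2\|\bm{e}\|^2+\frac{2\|\bm{p}_d\|^2}{q}w^2\\
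&\le-\alpha V+\alpha\lmin(\bm{P})C^2w^2.
\end{align*}
Since $V$ is continuous across updates, integration gives $V(t)\le\mathrm{e}^{-\alpha t}V(0)+\lmin(\bm{P})C^2\|w\|_t^2$, and hence
\begin{equation*}
\|\bm{e}(t)\|\le\chi\,\mathrm{e}^{-\alpha t/2}\|\bm{e}(0)\|+C\|w\|_t.
\end{equation*}
We have $|w|\le r+\xi$, and the weight in $\|\cdot\|_t$ has mass at most one. Thus $\|w\|_t\le\sup_{t'\le t}r(t')+\|\xi\|_t$, which proves \eqref{eq:det}. The last claim is dominated convergence, with majorant $\alpha\xi^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prob}}
\begin{proof}
For a standard normal $Z$ and $v>0$,
\begin{align*}
\mathrm{E}(|Z|-v)_+^2&=\sqrt{2/\pi}\int_0^\infty z^2\mathrm{e}^{-(v+z)^2/2}\dd z\\
&\le\mathrm{e}^{-v^2/2}\int_0^\infty z^2\mathrm{e}^{-vz}\dd z=\frac{2\,\mathrm{e}^{-v^2/2}}{v^3}.
\end{align*}
Fix $t$ and condition on the design. This fixes $a_l$, $\sigma_l$ and $\beta_t$, and by Assumption~\ref{ass:design} it leaves the joint law of $f$ and the noise unchanged. The error $w(t)$ is the value of $\sum_la_l(f-\mu_l)$ at $\xr(t)$. It is linear in $f$ and the noise, hence centered Gaussian. By \eqref{eq:var} and the triangle inequality in $L^2$, its standard deviation is at most $s(t)$. Moreover, $s(t)^2\le\bar k:=\sup_{t'}k(\xr(t'),\xr(t'))$, which is finite because the reference is bounded.

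Put $\xi(t)=(|w(t)|-\sqrt{\beta_t}\,s(t))_+$. Taking $v=\sqrt{\beta_t}$, using \eqref{eq:beta} and averaging over the design, we obtain
\begin{equation*}
\mathrm{E}\,\xi(t)^2\le\frac{\bar k\,t_0}{t\,(\log(t/t_0))^{3/2}},\qquad t\ge t_1:=\max\{\tau,2t_0\}.
\end{equation*}
The right side is integrable on $[t_1,\infty)$. By Tonelli's theorem, $\int_{t_1}^\infty\xi^2\dd t$ has finite expectation and is therefore almost surely finite. On $[0,t_1]$, the piecewise continuous function $\xi$ is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
Apply Lemma~\ref{lem:det} with $r(t)=\sqrt{\beta_t}\,s(t)$. By \eqref{eq:eta}, $r(t)\le\eta_t(\xr(t))-\rho L_f$. For $\|\bm{e}(0)\|\le c$, it follows that
\begin{equation*}
\|\bm{e}(t)\|\le\vartheta(t)-C\rho L_f+C\|\xi\|_t+\chi c\,\mathrm{e}^{-\alpha t/2}.
\end{equation*}
By \eqref{eq:L2} and Lemma~\ref{lem:det}, the last two terms almost surely tend to zero. From some finite time on, their sum is below $C\rho L_f>0$.
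\end{proof}

\subsection{Proof of Proposition~\ref{prop:stop}}
\begin{proof}
Condition on the final design, and omit the time index for the final model. Set $G_l=|f-\mu_l|-\sqrt\beta\,\sigma_l$. By \eqref{eq:var} and the tail bound $\Pr(|Z|\ge v)\le\mathrm{e}^{-v^2/2}$, each center $\bm{z}$ of the cover satisfies $\Pr(G_l(\bm{z})\ge0)\le\delta/(M|\mathbb{L}|)$. With probability at least $1-\delta$, the finitely many numbers $G_l(\bm{z})$ are thus all at most $-\zeta$ for some $\zeta>0$. On this event, Lipschitz continuity gives
\begin{equation*}
G_l\le\rho\big(L_f+L_{\mu_l}+\sqrt\beta L_{\sigma_l}\big)-\zeta\quad\text{on }\Omega,
\end{equation*}
and averaging with the weights $a_l$ gives $|f-\tilde\mu|\le\eta-\zeta$ on $\Omega$.

Apply Lemma~\ref{lem:det} with $r(t)=0$ for $t<N\tau$ and $r(t)=\eta(\xr(t))-\zeta$ for $t\ge N\tau$. Then $\xi$ is bounded and vanishes from time $N\tau$ on. Hence $\|\bm{e}(t)\|\le\vartheta(t)-C\zeta+o(1)$ as $t\to\infty$, uniformly for $\|\bm{e}(0)\|\le c$.
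\end{proof}

\subsection{Proof of Proposition~\ref{prop:loop}}
\begin{proof}
We show that almost surely $|w(t)|\le\sqrt{\beta_t}\,s(t)$ for all large $t$. Then \eqref{eq:L2} holds and Appendix~C applies unchanged.

The Lipschitz function $f$ is bounded on $\mathbb{X}$, and $\Pr(|\epsilon_n|>2\son\sqrt{\log n})\le n^{-2}$. By the Borel--Cantelli lemma, $Y_t:=\max_{n\le t/\tau}|y_n|=O(\sqrt{\log t})$ almost surely. Given $\zeta>0$, choose $\bm{z}\in\mathbb{R}^d$ so far from $\mathbb{X}$ that $k(\bm{z},\cdot)\le\zeta$ on $\mathbb{X}$. By \eqref{eq:gp}, every leaf satisfies $|\mu_l(\bm{z})|\le\bar N\zeta Y_t/\son^2$. The same bound holds for $\tilde\mu_t(\bm{z})$, so
\begin{equation*}
|w(t)|\le\frac{\bar N\zeta Y_t}{\son^2}+\sup_{\bm{x}\in\mathbb{X}}\big(|f(\bm{x})|+L_{\tilde\mu}\|\bm{x}-\bm{z}\|\big).
\end{equation*}
Since $\zeta$ is arbitrary, $w(t)=o(\sqrt{\log t})$.

For any leaf and any $\bm{x}$, write $\bm{k}=\bm{k}(\bm{x})$. Positive semidefiniteness of the kernel gives $\bm{K}\succeq\bm{k}\bm{k}^T/\sigma_f^2$, and $\|\bm{k}\|^2\le\bar N\sigma_f^4$. Consequently,
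\begin{equation*}
\sigma_l^2(\bm{x})\ge\sigma_f^2-\frac{\|\bm{k}\|^2}{\son^2+\|\bm{k}\|^2/\sigma_f^2}\ge\frac{\sigma_f^2\son^2}{\son^2+\bar N\sigma_f^2}.
\end{equation*}
By \eqref{eq:beta}, $\sqrt{\beta_t}\,s(t)$ is therefore eventually at least a positive multiple of $\sqrt{\log t}$, and so it eventually exceeds $|w(t)|$.
\end{proof}

\end{document}
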